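# A polynomial-time approximation scheme for structured $H_\infty$-control with a fixed number of loops and a fixed robustness margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $H_\infty$-synthesis of fixed-order and decentralized controllers for a possibly infinite-dimensional plant. Its frequency response is assumed to be resolved by $N$ samples, equidistant after a bilinear transformation. Fix the number of controls and measurements, a tolerance $\vartheta$, and a bound $r$ on the plant data and on the closed-loop sensitivity. We show that the *global* optimum can then be approximated in time polynomial in $N$.

The computed controller is stabilizing and has the prescribed structure and order. It exceeds the sensitivity bound by at most $\vartheta$, and its performance is within $\vartheta$ of that of the best admissible controller. The exponent does not depend on the controller order, which may be arbitrarily large or left free. The result concerns complexity, and the exponent is too large for numerical use.

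## Introduction

Apkarian and Noll [1] compute structured controllers for infinite-dimensional plants from frequency samples. With a sensitivity constraint included, their problem has the form

$$
\begin{array}{ll}
\text{minimize} & \|T(K)\|_\infty\\
\text{subject to} & K \text{ is stabilizing},\quad \|S(K)\|_\infty\le r,\quad K\in\mathscr K .
\end{array}
\tag{1}
$$

Here $T$ is the performance channel and $\mathscr K$ prescribes the architecture and order of the controller. We let $S$ comprise both the sensitivity and the control sensitivity. The method of [1] needs an initial stabilizing controller and certifies local optimality. Its authors observe that it often reaches the global value $\gamma_\infty$, but they have no guarantee for this.

We prove that global optimality is attainable in polynomial time, in the following sense. Let the plant have $m$ controls and $p$ measurements. Suppose its data are bounded by $r$ and resolved by the frequencies $\tan(\nu\pi/2N)$, $\nu=0,\dots,N$. If (1) is feasible, then a stabilizing $K^*\in\mathscr K$ with

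$$\|T(K^*)\|_\infty\le\gamma_\infty+\vartheta,\qquad \|S(K^*)\|_\infty\le r+\vartheta$$

can be computed in time $(2N)^{e}$, where $e=((m+p)\log(r/\vartheta))^{O(1)}$, up to a factor polynomial in the input length. The number of tunable parameters does not enter $e$.

The method is dynamic programming over frequency intervals. Three questions have to be answered.

(a) How can a controller be cut at a frequency into two parts, without raising its order?

(b) How can the interaction of the parts be described by $O(\log N)$ bits, when the errors of about $\log N$ nested cuts add up?

(c) How can stability be enforced without an initial stabilizing controller?

For (a) we embed the graph of the controller in a lossless matrix and factor that matrix. Degrees then add exactly and all factors have norm one. A factor may still oscillate quickly on the wrong side of the cut. We prevent this by nested Frostman shifts, which preserve the degree.

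For (b) we let the accuracy *decrease* toward the cut. Suppose the frequency tree has $h=O(\log N)$ levels. At $t$ octaves from the top of a cut we accept an error proportional to $t/h$. No frequency is close to many cuts, so these errors are summable. The number of bits is of the order $\sum_{t\le h}\log^3(4h/t)=O(h)$.

For (c) we distribute the Nyquist test over the tree by means of integer labels.

Local methods for (1) go back to [2]; see [3] for delay systems and [4] for frequency data. Global optimality is known for nondegenerate stationary controllers of full order [5, 6], and quadratic invariance makes certain structures of free order convex [7]. Branch and bound [8] and moment relaxations [9] converge globally, but have no polynomial bound when the number of parameters grows. Liu [10] decides static stabilizability in polynomial time for a fixed number of effective gains. For model reduction, the classical method [15] has error bounds but does not approach the $H_\infty$-optimum in general.

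On the negative side, static output feedback is NP-hard when the number of loops grows [11, 12, 13], and so is scalar $H_\infty$-approximation [14]. We know of no published polynomial-time scheme for (1) with the order as part of the input, even for one loop.

Our tools have well-known origins. Lossless factorization is due to Potapov [16], and the averaging of shifts to Frostman, see [17, Ch. II]. The separation of near and far interactions comes from the fast multipole method [18]. Simplifying an optimal solution along a dissection and then searching by dynamic programming is Arora's strategy [19]. The logarithmic treewidth of hyperbolic graphs [20] suggested that a polynomial bound might hold.

Section 1 fixes the setting, and section 2 collects facts on lossless matrices. Question (a) is settled in section 3, question (b) in sections 4 and 5, and question (c) in section 6, which contains the main theorem. Section 7 gives applications.

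## Notation

$\mathbb C^+$ is the open right half-plane, $\|\cdot\|$ is the spectral norm, and $V[x]=V(jx)$. The letter $C$ denotes absolute constants, which may change from line to line. In sections 3–6, $a\lesssim b$ and $a=O^*(b)$ both mean $a\le C(d\log(1/\varepsilon))^C\,b$, with $d,\varepsilon$ as fixed in section 3.

## 1. Plants and controller structures

We describe the plant by stable transfer matrices $H=(H_{ik})$ through

$$z=H_{11}w+H_{12}v,\qquad 0=H_{21}w+H_{22}v,\qquad v=(u,y),\tag{2}$$

where $H_{22}$ has size $p\times(m+p)$. For a stable plant $P$ with $G=P_{22}$, take $H_{11}=P_{11}$, $H_{12}=[P_{12},0]$, $H_{21}=-P_{21}$ and $H_{22}=[-G,I]$.

Now suppose $P$ has a finite-dimensional unstable part with state matrix $A$ and output matrices $C_1,C_2$. Choose $L$ with $A+LC_2$ Hurwitz. Multiplying $(z,y)=P(w,u)$ by $I+[C_1;C_2](sI-A-LC_2)^{-1}[0,L]$ gives (2). Poles on $j\mathbb R$ are thus allowed.

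The class $\mathscr K$ consists of the controllers $K=\operatorname{diag}(K_1,\dots,K_q)$, where $K_i$ is a proper real-rational $m_i\times p_i$ matrix of McMillan degree at most $n_i\in\{0,1,\dots,\infty\}$. Some blocks may be required to be equal. Such blocks are parametrized only once below.

Let $K=\Theta_u\Theta_y^{-1}$ be a right coprime factorization and $\Theta=[\Theta_u;\Theta_y]$. Put

$$\Delta=H_{22}\Theta,\qquad S=\Theta\Delta^{-1},\qquad T=H_{11}-H_{12}SH_{21}.\tag{3}$$

For a stable plant, $S=[K;I](I-GK)^{-1}$ and $T$ is the usual channel $w\to z$. We call $K$ *stabilizing* if $\Delta$ is invertible on $\overline{\mathbb C^+}\cup\{\infty\}$. The closed loop is then externally stable. It is exponentially stable if it is well-posed and exponentially stabilizable and detectable [22], [1, Lemma 1].

Throughout, $r\ge4$ and $0<\vartheta\le1$.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that $\varepsilon_0=c_0\vartheta/(pr^5)$ has the following property. Let $H,\Theta$ be constant matrices with $\|H\|\le2r$, $\|\Theta\|\le2$ and $\|\Delta^{-1}\|\le2r$. If $H$ and $\Theta$ change by at most $10\varepsilon_0$, then $\Delta^{-1},S,T$ change by at most $\vartheta/4$, and $\det\Delta$ is multiplied by a number within $1/10$ of $1$.*

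*Proof.* The new matrix $\Delta'$ satisfies $\|\Delta^{-1}\Delta'-I\|\le Cr^2\varepsilon_0$. Hence the ratio of the determinants is $1+O(pr^2\varepsilon_0)$. By the Neumann series, $\Delta^{-1}$ and $S$ change by $O(r^3\varepsilon_0)$, and $T$ by $O(r^5\varepsilon_0)$. $\square$

Our hypotheses on the data are the following.

(i) $H$ is real, holomorphic on $\mathbb C^+$ and continuous on $\overline{\mathbb C^+}\cup\{\infty\}$, and $\|H\|_\infty\le r$.

(ii) With $\omega_\nu=\tan(\nu\pi/2N)$, the oscillation of $H(j\omega)$ on each $[\omega_\nu,\omega_{\nu+1}]$ is at most $\varepsilon_0$.

(iii) Rational approximations of the $H(j\omega_\nu)$ with error at most $\varepsilon_0$ are given.

**Remark 1.** If $H$ is Hölder continuous in $\theta=2\arctan\omega$, with exponent $\alpha$ and constant $L$, then $N=\lceil\pi(L/\varepsilon_0)^{1/\alpha}\rceil$ suffices. For $e^{-\tau s}/(1+s)$ one has $\alpha=1/2$ and $L=O(\sqrt{1+\tau})$.

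## 2. Lossless factors

A real-rational $d\times d$ matrix $V$ is called *lossless* if it is stable and unitary on $j\mathbb R$, and $V(\infty)=I$. Its *zeros* $\lambda$ are those of $\det V$ in $\mathbb C^+$, counted with multiplicity. Their number is the McMillan degree. The *mass* and the *group delay* of $V$ are

$$\mu(V)=\sum_\lambda\operatorname{Re}\lambda,\qquad \tau_V(x)=\sum_\lambda\frac{2\operatorname{Re}\lambda}{|jx-\lambda|^2}.$$

The function $\tau_V$ is even. It is the trace of the positive semidefinite matrix $jV[x]^*\frac{d}{dx}V[x]$.

By Potapov's theorem [16], $V$ is a product of factors $I+(b_\lambda-1)vv^*$, with unit vectors $v$ and $b_\lambda(s)=(s-\lambda)/(s+\bar\lambda)$. The zeros may be taken in any order. In particular,

$$\|V[x]-I\|\le\sum_\lambda\frac{2\operatorname{Re}\lambda}{|jx-\lambda|}.\tag{4}$$

A partition of the zeros into two disjoint conjugation-invariant sets gives a factorization $V=V_1V_2$ with $V_i(\infty)=I$. It is unique, because the quotient of two choices of $V_1$ is unitary on $j\mathbb R$ and has neither poles nor zeros in $\mathbb C^+$. Hence $V_1,V_2$ are real, and they inherit any block-diagonal structure of $V$.

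For a frequency $c>0$ put $\delta(\lambda)=\operatorname{Re}\lambda+\big||\operatorname{Im}\lambda|-c\big|$. The *density* of zeros near $c$ at scale $w$ is

$$D_V(w)=\sum_\lambda\frac{w\operatorname{Re}\lambda}{(w+\delta(\lambda))^2}.$$

It changes by a factor of at most $2$ when $w$ does. Mass, group delay and density are additive under products.

**Lemma 2.** *Let $0<a\le1/2$. For real $|f|\le a$, the shift $V^f=(V-fI)(I-fV)^{-1}$ is lossless and has the block structure and block degrees of $V$. Moreover,*

$$\|V^f[x]-V[x]\|\le4a\|V[x]-I\|,\qquad \tau_{V^f}\le(1+4a)\tau_V,\qquad \mu(V^f)\le(1+4a)\mu(V).$$

*Given $k$ scales $w$, one can choose $f$ such that the numbers $D_{V^f}(w)$ have mean at most $d\log(9/a)$ and maximum at most $d\log(9k^2/a)$.*

*Proof.* 1) Clearly $V^f$ is lossless. Block degrees are winding numbers, so they do not depend on $f$. The first estimate follows from $V^f-V=f(V^2-I)(I-fV)^{-1}$. Differentiation in $x$ gives

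$$(V^f)^*(V^f)'=(1-f^2)(I-fV)^{-*}\,V^*V'\,(I-fV)^{-1}.$$

Taking traces yields the second estimate. The third follows from it, since $x^2\tau_V(x)\to2\mu(V)$ as $x\to\infty$.

2) Let $\zeta=w+jc$. If $\operatorname{Im}\lambda\ge0$, then

$$2\log\frac1{|b_\lambda(\zeta)|}\ge1-|b_\lambda(\zeta)|^2\ge\frac{4w\operatorname{Re}\lambda}{(w+\delta(\lambda))^2}.$$

By conjugate symmetry, $D_V(w)\le-\log|\det V(\zeta)|$. Apply this to $V^f$, and let $\xi_1,\dots,\xi_d$ be the eigenvalues of $V(\zeta)$. The inequality of arithmetic and geometric means gives

$$e^{D_{V^f}(w)/2d}\le\sqrt{3/2}\;\frac1d\sum_i|\xi_i-f|^{-1/2}.$$

The average of the right side over $f\in[-a,a]$ is at most $3a^{-1/2}$. So for some $f$ the mean of the left side over the $k$ scales is at most $3a^{-1/2}$. This bounds the maximum, and Jensen's inequality bounds the mean. $\square$

## 3. Splitting at a frequency

Fix a block structure of total size $d$, a rational $\varepsilon\le1/100$, and an integer $h\ge C\log(d/\varepsilon)$ with $C$ large. Put

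$$\Lambda_0=d\log(81h^5/\varepsilon),\qquad \Lambda=112\Lambda_0\lesssim\log h .$$

*Dyadic intervals* arise from the root $R=[0,2^h]$ by repeated halving, down to *leaves* of length one. We write $J^-,J^+$ for the halves of $J$, $\hat J$ for its parent and $J'$ for its sibling, with $R'=[2^h,2^{h+1}]$. The common endpoint of $J$ and $J'$ is $c_J$. Pointwise statements refer to $x\ge0$, and we disregard integer $x$.

We use two accuracy functions:

$$\varphi_J(x)=\frac{\varepsilon}{h^2}\,\frac{|J|}{|J|+\operatorname{dist}(x,J)},\qquad 
\eta_J(x)=\frac\varepsilon h\Big(1+\Big\lfloor\log_2\frac{|J|}{\max(1,|x-c_J|)}\Big\rfloor\Big),$$

the second for $x\in J\cup J'$. The bracket counts the dyadic intervals of length at most $|J|$ which contain $x$ and have the endpoint $c_J$. An interval has two endpoints, and different $J\ni x$ have different $c_J$. Therefore

$$\sum_{J\ni x}\eta_J(x)\le\frac\varepsilon h\cdot 2(h+1)\le4\varepsilon.\tag{5}$$

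Let $1\le\beta\le2$. A lossless $V$ is *$\beta$-adapted* to $J$ if

$$\operatorname{Re}\lambda\le\frac{|J|}{16\Lambda}\ \text{ for all zeros},\qquad \tau_V(x)\le\frac{\beta\Lambda}{\operatorname{dist}(x,J)}\ \text{ for }x\notin J.\tag{6}$$

Since $\tau_V(|\operatorname{Im}\lambda|)\ge2/\operatorname{Re}\lambda$, the second condition alone implies

$$\operatorname{dist}(|\operatorname{Im}\lambda|,J)\le\Lambda\operatorname{Re}\lambda.\tag{7}$$

For an adapted $V$, evaluating $\tau_V$ at distance $|J|$ to the right of $J$ now gives $\mu(V)\le18\Lambda|J|$.

**Lemma 3.** *Let $V$ be $\beta$-adapted to $J$, where $|J|\ge2$, $\beta\le2-1/h$ and $\tau_V\le1/2$. Let $c$ be the midpoint of $J$ and $w_t=2^{-t}|J|$. There is a product $\hat V=WV^-V^+$ of lossless matrices, with the block structure and block degrees of $V$, such that:*

1. *$V^\pm$ is $(\beta+1/h)$-adapted to $J^\pm$, and $\tau_{\hat V}\le2^{1/4}\tau_V$.*
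2. *$\|V-\hat V\|\lesssim\eta_{J^-}$ on $J$, and $\|V-\hat V\|\lesssim\varphi_J$ outside $J$.*
3. *$\mu(W)\le36\Lambda|J|$, and the zeros of $W$ satisfy (7) and $\operatorname{Re}\lambda\ge|J|/(32\Lambda)$.*
4. *There are numbers $D_t\ge0$ with*
$$\sum_{t=0}^hD_t\log^2\frac{4h}{1+t}\lesssim h\tag{8}$$
*such that, for $w_t/4\le w\le4w_t$, we have $\tau_{V^-}(c+w)\le16D_t/w$, and also $\tau_{V^+}(c-w)\le16D_t/w$ if $w\le c$.*

*Proof.* 1) *Construction.* Let $k=\lfloor\log_2h\rfloor$. Put $t_0=0$, $t_i=2^i$ for $i\ge1$, and $a_i=\varepsilon(2^i/h)^3$ for $0\le i\le k$. Then

$$\sum a_i\le2\varepsilon,\qquad \sum a_i2^{-t_i}\le10\varepsilon/h^3,\qquad \sum a_i2^{-t_i/2}\le C\varepsilon/h^3.$$

Start with $V_0=V$. Given $V_i$, let $\hat V_i$ be the shift supplied by Lemma 2 for $a=a_i$ and the scales $w_t$, $t_i\le t\le t_{i+1}$. At these scales its density has mean at most $d\log(9/a_i)$ and maximum at most $\Lambda_0$.

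For $i<k$ factor $\hat V_i=\Pi_iV_{i+1}$, where $V_{i+1}$ carries the zeros with $\delta\le w_{t_{i+1}}$. Put $\Pi_k=\hat V_k$ and $\hat V=\Pi_0\cdots\Pi_k$. The block degrees are unchanged, and $\tau_{\hat V}\le e^{8\varepsilon}\tau_V\le2^{1/4}\tau_V$. The same bound holds for every $\tau_{V_i}$. The density bound for $\hat V_{i-1}$ at the scale $w_{t_i}$ gives

$$\mu(V_i)\le4\Lambda_0w_{t_i}\qquad(i\ge1).\tag{9}$$

Finally refactor $\hat V=WV^-V^+$. Here $W$ takes the zeros with $\operatorname{Re}\lambda>|J|/(32\Lambda)$, and $V^-$ takes the remaining zeros with $|\operatorname{Im}\lambda|\le c$.

2) *Error.* By (4), (7), (9) and $\mu(V)\le18\Lambda|J|$, we have $\|V_i[x]-I\|\le C\min(1,\Lambda w_{t_i}/|x-c|)$ for all $i$. Telescoping and Lemma 2 give

$$\|V[x]-\hat V[x]\|\le C\sum_ia_i\min\big(1,\Lambda w_{t_i}/|x-c|\big).$$

Outside $J$ this is at most $C\varepsilon\Lambda h^{-3}|J|/|x-c|\lesssim\varphi_J(x)$.

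For $x\in J$ write $\eta_{J^-}(x)=\varepsilon t/h$. The terms with $t_i\le2t$ sum to $O(\varepsilon t/h)$. If $|x-c|\ge1$, then $|x-c|\ge w_{t+1}$, and the other terms sum to at most $C\Lambda\sum a_i2^{-t_i/2}\lesssim\varepsilon/h$. If $|x-c|<1$, the other stages have $w_{t_i}<1$. For them $V_i=I$, because $\tau_{V_i}\le1$ forces $\operatorname{Re}\lambda\ge2$. This proves statement 2.

3) *Group delay outside $J$.* By Lemma 2, $\tau_{\hat V}\le\tau_V+4\sum a_i\tau_{V_i}$. For $i\ge1$ and $x\notin J$, estimate (9) gives

$$\tau_{V_i}(x)\le\frac{8\mu(V_i)}{|x-c|^2}\le\frac{2^{-t_i}\Lambda}{\operatorname{dist}(x,J)}.$$

So $\hat V$ satisfies the second condition in (6) with the constant $\beta+80\varepsilon/h^3\le\beta+1/h$. Its zeros therefore satisfy (7). Since $\mu(\hat V)\le2\mu(V)$, statement 3 follows.

4) *Density.* Let $0\le t\le h$. Then

$$D_{\Pi_i}(w_t)\le\begin{cases}8\Lambda_02^{t-t_i},&t<t_i,\\ D_{\hat V_i}(w_t),&t_i\le t\le t_{i+1},\\ 4\Lambda_02^{t_{i+1}-t},&t>t_{i+1}.\end{cases}$$

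The first line uses (9) and $D\le\mu/w$. The last uses $\delta>w_{t_{i+1}}$ for the zeros of $\Pi_i$.

Put $D_t=D_{\hat V}(w_t)$. Summation over $i$ gives $D_t\le14\Lambda_0$. The first and last lines contribute $O^*(\log^4h)$ to (8). The middle line contributes at most

$$C\sum_{i\le k}2^i\,d\log\frac9{a_i}\,\log^2\frac{4h}{2^i}\lesssim\sum_{i\le k}2^i\log^3\frac{4h}{2^i}\lesssim h.$$

This proves (8).

5) *Group delay across $c$.* A zero of $V^-$ has distance at least $(w+\delta)/\sqrt2$ from $j(c+w)$. Hence $\tau_{V^-}(c+w)\le4D_{V^-}(w)/w$, and likewise for $V^+$ at $c-w\ge0$. This gives statement 4.

It also gives the bound $\Lambda/w$ for $1\le w\le|J|$. For $w<1$ that bound follows from $\tau_{\hat V}\le1$. For $w>|J|$ it follows because the zeros of $V^\pm$ have $\delta\le|J|$, so that $D_{V^\pm}$ decreases there. Together with part 3) this proves statement 1. $\square$

Call a lossless $U$ *slow* if $\tau_U\le2^{-h/2}$ and $\sum|\lambda|\le2^{3h/4}$. Such a $U$ is $1$-adapted to $R$, and (4) gives $\|U[x]-I\|\le\varphi_R(x)$ for $x\ge2^h$.

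Starting from $V_R=U$, apply Lemma 3 down the tree. We obtain lossless $V_J$ and $W^0_J$ with $V_J\approx W^0_JV_{J^-}V_{J^+}$. All of them have group delay at most $2^{-h/4}$. By (6), $V_J=I$ on every leaf.

For $J\ne R$ define a linear map on $d\times d$ matrices by

$$\Gamma_J(Y)=W^0_{\hat J}\,Y\,V_{J'}\ \text{ if }J=\hat J^-,\qquad \Gamma_J(Y)=W^0_{\hat J}\,V_{J'}\,Y\ \text{ if }J=\hat J^+.\tag{10}$$

For $J\subset A$ let $\Gamma_{A,J}$ be the composition of the $\Gamma_L$ with $J\subset L\subsetneq A$, the largest $L$ acting last. It is a lossless matrix of size $d^2$, whose group delay is $d$ times the sum of the group delays of the factors in (10). By telescoping,

$$\|V_A-\Gamma_{A,J}(V_J)\|\le\sum_{J\subsetneq L\subset A}\|V_L-W^0_LV_{L^-}V_{L^+}\|.\tag{11}$$

## 4. Finite catalogues

A cut $c_A$ is an endpoint of many descendants of $A$. If each of them rounded the data near $c_A$ anew, (5) would be of no use. We therefore round these data once and let the descendants refer to them. This needs some notation.

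- $o_J$ is the endpoint of $J$ other than $c_J$.
- $J^{\rm in}$ and $J^{\rm out}$ are the halves of $J$ at $c_J$ and at $o_J$.
- $A(R)=R$, $A(J^{\rm in})=J$ and $A(J^{\rm out})=A(J)$. If $o_J\ne0$, then $c_{A(J)}=o_J$ and $J\subset A(J)^{\rm in}$.
- $O_J$ and $O_J^+$ are the intervals of lengths $|J|$ and $2|J|$ which adjoin $J$ at $o_J$. They are empty if $o_J=0$.
- $\operatorname{Far}_J=\{x\ge0:\operatorname{dist}(x,J)\ge|J|\}$.

**Lemma 4.** *For every $J\neq R$ which is not a leaf, one can list four finite catalogues in time $e^{O^*(h)}$, independently of $U$. For every slow $U$ they contain approximants as in the table. The first catalogue is also available for $J=R$.*

| approximant | of | on | error at most |
|---|---|---|---|
| $W_J$ | $W^0_J$ | $[0,\infty)$ | $\varphi_J$ |
| $X_J$ | $V_J$ | $J'\cup\operatorname{Far}_J$ | $\eta_J$ on $J'$, $\varphi_J$ on $\operatorname{Far}_J$ |
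| $B_J$ | $\Gamma_{A(J),J}$ | $O_J\cup J^{\rm out}$ | $\varepsilon/h$ |
| $F_J$ | $\Gamma_{R,J}$ | $J^{\rm in}$ | $\eta_J$ |

*The members of the first catalogue are lossless and come with blockwise realizations. The dimensions of these are the block degrees of the matrix being approximated. The members of the other catalogues are piecewise rational and have norm at most one.*

*Proof.* We count the bits needed to specify an approximant. It suffices to reach a third of the stated error $e(x)$. Multiplying by $1-e(x)/3$ then gives norm at most one, and we discard all members of larger norm.

1) *A local estimate.* Let $V$ be lossless of size at most $d^2$, with $\tau_V\le1/l$ on $[x_0-2l,x_0+2l]$. Then all its zeros have distance at least $2l$ from $jx_0$. On the disk $|s-jx_0|\le l$ we get

$$|b_\lambda(s)|^2\le1+16\,l\operatorname{Re}\lambda/|jx_0-\lambda|^2,$$

and so $\|V(s)\|\le e^4$. Truncating and rounding the Taylor series describes $V$ on $|x-x_0|\le l/2$ with error $\eta$ by $O^*(\log^2(1/\eta))$ bits.

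2) *$X_J$ on $J'$.* Divide $J'$ into the bands $2^{-t-1}|J|\le|x-c_J|\le2^{-t}|J|$, down to distance one, and a last piece of length one. Apply statement 4 of Lemma 3 to $\hat J$. It shows that part 1) applies on $O(1+D_{t+1})$ equal pieces of band $t$. The accuracy required there is $\varepsilon(1+t)/h$. By (8), the number of bits is

$$\lesssim\sum_t(1+D_{t+1})\log^2\frac{4h}{1+t}\lesssim h.$$

The numbers of pieces can be written in unary within the same bound. The last piece costs $O^*(\log^2h)$ bits, since the group delay is at most one.

3) *$B_J$ and $F_J$.* By statement 3 of Lemma 3, $W_L^0$ has degree $O(\Lambda^2)$ and group delay $O(\Lambda^3/|L|)$. The sum over the ancestors $L$ of $J$ is $O(\Lambda^3/|J|)$.

Each sibling $L'$ occurring in $\Gamma_{A(J),J}$ has distance at least $|L|/2$ from $O_J\cup J^{\rm out}$. By (6), the group delay of $\Gamma_{A(J),J}$ is $O(d\Lambda^3/|J|)$ within distance $|J|/4$ of that set. So $B_J$ needs $O^*(\log^5h)$ bits.

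In $\Gamma_{R,J}$ the siblings other than $J'$ lie outside $\hat J$. On each side of $\hat J$ their distances from $J^{\rm in}$ grow geometrically, so together they contribute $O(d\Lambda/|J|)$ within distance $|J|/4$ of $J^{\rm in}$. The factor $V_{J'}$ is controlled by statement 4 of Lemma 3. Thus band $t$ of $J^{\rm in}$ needs $O^*(1+D_{t+1}+2^{-t}\Lambda^3)$ pieces. On the last piece the group delay is at most $2dh2^{-h/4}\le1$. As in part 2), $F_J$ needs $O^*(h)$ bits.

4) *$X_J$ on $\operatorname{Far}_J$.* Let $c$ be the midpoint of $J$. By (6) and (7), the poles of $V_J$ lie within $\frac58|J|$ of $\pm jc$. Outside the two disks of radius $|J|$ about $\pm jc$, the mass bound gives $\|V_J\|\le e^{C\Lambda}$. Cauchy's formula on the boundary of their union yields

$$V_J(s)=I+\sum_\pm\sum_{k\ge1}M_k^\pm\Big(\frac{|J|}{s\mp jc}\Big)^k,\qquad\|M_k^\pm\|\le e^{C\Lambda}.$$

On $\operatorname{Far}_J$ both ratios have modulus at most $2/3$. It suffices to keep $O(\Lambda)$ terms, with $O(\Lambda)$ bits per entry.

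5) *$W_J$.* Each block of $W^0_J$ has a balanced realization

$$I-Z(sI-M)^{-1}Z^\top,\qquad M=\Sigma-\tfrac12Z^\top Z,$$

where $\Sigma$ is real and skew-symmetric, and $\|Z\|_F^2\le2\mu$ with $\mu=36\Lambda|J|$. We take $\Sigma$ in real normal form, so that it is given by its eigenfrequencies. Conversely, every such pair $(\Sigma,Z)$ defines a lossless matrix.

The nilpotent part of a Schur form of $M$ has norm at most $\|M+M^\top\|_F\le2\mu$. With $\rho(x)=\operatorname{dist}(jx,\operatorname{spec}M)$ we get

$$\|(jxI-M)^{-1}\|\le\sum_{k<\dim M}(2\mu)^k\rho(x)^{-k-1}\le\frac{e^{C\Lambda^3}}{|J|+\operatorname{dist}(x,J)},$$

where the last step uses statement 3 of Lemma 3.

At an eigenfrequency $x\ge0$ of $\Sigma$ the left side is at least $1/\mu$, which forces $\rho(x)\le4\mu$. So these frequencies lie within $C\Lambda^2|J|$ of $J$. Round them to a mesh of order $e^{-C\Lambda^3}|J|$, and round $Z$ to a mesh of order $e^{-C\Lambda^3}|J|^{1/2}$, with $C$ large. The resolvent identity bounds the error by $\varphi_J$. The number of bits is $O(d\Lambda^5)\lesssim h$. $\square$

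## 5. Dynamic programming

We now solve a fitting problem with arbitrary pointwise constraints. Let *cell* $k$ be $[k,k+1]$ for $0\le k<2^h-1$, and let the last cell be $[2^h-1,\infty]$. For each cell we are given a list $\mathscr L_k$ of $e^{O^*(h)}$ triples $(Y,\alpha,\alpha')$, where $Y$ is a matrix and $\alpha,\alpha'$ are integers. We are also given degree bounds $n_i\le2^h$.

A *fit with error $e$* consists of a lossless $U$ with block degrees at most $n_i$, together with triples $(Y_k,\alpha_k,\alpha_{k+1})\in\mathscr L_k$, such that $\|U[x]-Y_k\|\le e$ on cell $k$. Note that neighboring cells share a label.

**Theorem 1.** *There is an algorithm, running in time $e^{O^*(h)}$, which either fails or returns a fit with error $O^*(\varepsilon)$. It does not fail if there is a fit with error $\varepsilon$ whose matrix $U$ is slow.*

*Proof.* 1) *A finite system.* The unknowns are the triples and the catalogue members $W_J,X_J,B_J,F_J$. We fix $X_J=I$ for leaves and for $J=R$, and $B_R=F_R=\mathrm{id}$.

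For $J\ne R$ let $\Phi_J$ be the map (10), formed with $W_{\hat J}$ and $X_{J'}$. Put

$$E_J=\Phi_J\ \text{ if }J=\hat J^{\rm in},\qquad E_J=B_{\hat J}\Phi_J\ \text{ if }J=\hat J^{\rm out}.$$

This map is defined on $J\cup O_J^+$ and stands for $\Gamma_{A,J}$, where $A=A(J)$. With a constant $\kappa=O^*(1)$ we require

$$
\begin{array}{lll}
\text{(C1)}&\|X_J-W_JX_{J^-}X_{J^+}\|\le\kappa\varphi_J&\text{on }\operatorname{Far}_J,\\
\text{(C2)}&\|B_J-E_J\|\le\kappa\varepsilon/h&\text{on }O_J\cup J^{\rm out},\\
\text{(C3)}&\|X_A-E_J(X_J)\|\le\kappa\eta_A&\text{on }O_J^+\setminus O_J,\\
\text{(C4)}&\|F_J-F_AE_J\|\le\kappa(\eta_A+\eta_J)&\text{on }J^{\rm in}.
\end{array}
$$

These are imposed for all $J$ which are not leaves, except that for $J=R$ only (C1) is imposed. For a leaf $J=[k,k+1]$ we require (C3) on all of $O_J^+$, and

$$\text{(C5)}\qquad\|F_AE_J(I)-Y_k\|\le\kappa\varepsilon\quad\text{on }J.$$

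Finally, the dimensions of the realizations of the $W_J$ must add up to at most $n_i$ in block $i$.

2) *Solving the system.* Attach to $J$ its condition (C1) and the conditions (C2)–(C5) of its two halves. These involve only unknowns indexed by $J$, $J^\pm$ and $A(J)$. So the subtree below $J$ interacts with the rest only through:

- the unknowns indexed by $J$ and by $A(J)$;
- the labels at the two ends of $J$;
- the vector of dimensions used in the subtree.

These data take $e^{O^*(h)}$ values. Working upward from the leaves, we tabulate those which extend to a solution in the subtree, and keep one extension for each.

Every test concerns piecewise rational functions of one variable and is decided exactly by Sturm sequences. The total time is $e^{O^*(h)}$.

3) *A slow fit gives a solution.* Decompose $U$ as in section 3 and take the approximants of Lemma 4. The dimensions add up to the block degrees of $U$. Condition (C1) follows from statement 2 of Lemma 3. Conditions (C2) and (C4) follow from the exact identities $\Gamma_{A,J}=\Gamma_{A,\hat J}\Gamma_J$ and $\Gamma_{R,J}=\Gamma_{R,A}\Gamma_{A,J}$.

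In (C3) the point $x$ lies outside $A$. Each of the at most $h$ terms in (11) is then $O^*(\varepsilon/h^2)$, so (C3) holds. For (C5), use (11) with $A=R$, together with (5). All estimates are uniform, so a suitable $\kappa=O^*(1)$ can be fixed in advance.

4) *A solution gives a fit.* Put $\tilde V_J=I$ on leaves and $\tilde V_J=W_J\tilde V_{J^-}\tilde V_{J^+}$ elsewhere. Define $\tilde\Gamma$ from these as in (10). Now $\tilde V_A=\tilde\Gamma_{A,J}(\tilde V_J)$ holds exactly, and $\tilde V_R$ is lossless with admissible degrees. All unknowns have norm at most one, so errors in products add.

On $\operatorname{Far}_J$, sum (C1) over the subtree of $J$. Each level contributes at most $\kappa\varepsilon/h^2$. Hence

$$\|X_J-\tilde V_J\|\lesssim\varepsilon/h\quad\text{on }\operatorname{Far}_J.\tag{12}$$

Let $g_J=\log_2(|A(J)|/|J|)$. On $O_J^+$, the map $E_J$ is obtained from $g_J$ maps $\Phi_L$ through (C2), and each of these uses $X_{L'}$ only on $\operatorname{Far}_{L'}$. Therefore

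$$\|E_J-\tilde\Gamma_{A,J}\|\lesssim g_J\,\varepsilon/h\le\eta_A\quad\text{on }O_J^+.$$

For a fixed $A$ which is not a leaf, the sets on which (C3) is imposed cover $A'$. With (12) we obtain

$$\|X_A-\tilde V_A\|\lesssim\eta_A\quad\text{on }A'.\tag{13}$$

For leaves (13) is trivial.

Next we follow (C2) at a point $x\in J$. Every $L$ with $J\subsetneq L\subsetneq A$ has $x\in L^{\rm out}$, so $\eta_L(x)=\varepsilon/h$. By (13),

$$\|E_J-\tilde\Gamma_{A,J}\|\lesssim g_J\,\varepsilon/h+\eta_J\quad\text{on }J.\tag{14}$$

Finally let $x$ lie in the leaf $J_0=[k,k+1]$, and put $J_{i+1}=A(J_i)$ until $R$ is reached. Then $x\in J_i^{\rm in}$ for all intermediate $i$, and $\sum g_{J_i}=h$. Combining (C5), (C4), (14) and (5) gives

$$\|\tilde V_R[x]-Y_k\|\lesssim\varepsilon+\sum_i\big(g_{J_i}\varepsilon/h+\eta_{J_i}(x)\big)\lesssim\varepsilon.$$

For $x\ge2^h$, estimates (12) and (13) with $X_R=I$ give $\|\tilde V_R[x]-I\|\lesssim\varepsilon$. By continuity at $x=2^h$, the bound therefore holds on the whole last cell. $\square$

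## 6. Synthesis with global certificate

We choose the parameters as follows, with $C$ sufficiently large:

$$1-\sigma=\frac{\varepsilon_0}{CrN},\qquad n_0=\Big\lceil\frac1{1-\sigma}\log\frac1{\varepsilon_0(1-\sigma)}\Big\rceil,\qquad \bar n_i=\min(n_i,pn_0).$$

Block $i$ of the lossless matrix has size $m_i+2p_i$, so that $d\le2(m+p)$. Take $\varepsilon=(\varepsilon_0/d)^C$, so that the error $O^*(\varepsilon)$ in Theorem 1 is at most $\varepsilon_0$. Let $h$ be a sufficiently large multiple of $3$ of the order $\log(Ndr/\vartheta)$.

Frequencies are scaled by $x=2^{2h/3}\omega$. Each cell, including the last, then meets at most two of the intervals in (ii). So for cell $k$ we can pick a given sample $\hat H_k$ which is within $3\varepsilon_0$ of $H$ on that cell.

Let $Q=(Q_i)$ be real matrices of sizes $(m_i+2p_i)\times p_i$ and norm at most one. For $Y=\operatorname{diag}(Y_i)$, let $\Theta_i$ consist of the first $m_i+p_i$ rows of $2Y_iQ_i$. Assemble these blocks, according to $\mathscr K$, into an $(m+p)\times p$ matrix $\Theta_Q(Y)$. The map $\Theta_Q$ is linear and has norm at most $2$.

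---

**Algorithm 1.** Global structured $H_\infty$-synthesis

▷ **Step 1** (Enumerate). Run through $\gamma=0,\frac\vartheta4,\frac{2\vartheta}4,\dots$ up to $r+r^3+1$, in increasing order. For each $\gamma$, run through all $Q$ in a rational $\varepsilon_0$-net and through $\alpha^*\in\{0,3\}$.

▷ **Step 2** (Lists). Let $\mathscr L_k$ contain the triples $(Y,\alpha,\alpha')$, with $Y$ in an $\varepsilon/2$-net of the block-diagonal contractions and $|\alpha|,|\alpha'|\le2^h$, which pass the following test. The matrices (3) formed from $\hat H_k$ and $\Theta=\Theta_Q(Y)$ satisfy
$$\|\Theta\|\le2,\quad\|\Delta^{-1}\|\le2r,\quad\|S\|\le r+\tfrac\vartheta4,\quad\|T\|\le\gamma+\tfrac\vartheta4,$$
and some value of $\arg\det\Delta$ is within $1$ of both $\alpha$ and $\alpha'$. Require $\alpha=\alpha^*$ in the first list and $\alpha'=\alpha^*$ in the last.

▷ **Step 3** (Fit). Apply Theorem 1 with the degree bounds $\bar n_i$. If it fails, continue the enumeration. If it always fails, report that (1) is infeasible.

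▷ **Step 4** (Controller). From the first fit $U$, form $\Theta^*=\Theta_Q(U)$ and undo the frequency scaling. Add to each block a real constant of norm at most $\varepsilon_0$, so that $\Theta_y^*(\infty)$ is invertible. Return $K^*=\Theta_u^*(\Theta_y^*)^{-1}$.

---

**Theorem 2.** *Suppose* (i)–(iii) *hold, and let $\mathscr K$ be any structure as in section 1. Algorithm 1 stops after at most*

$$(2N)^{((m+p)\log(r/\vartheta))^C}$$

*steps, times a polynomial in the input length. It either reports correctly that* (1) *is infeasible, or returns a stabilizing $K^*\in\mathscr K$ with*

$$\|S(K^*)\|_\infty\le r+\vartheta,\qquad\|T(K^*)\|_\infty\le\gamma_\infty+\vartheta .$$

*Here $\gamma_\infty\in[0,\infty]$ is the global infimum of* (1)*.*

*Proof.* 1) *A fit at level $\gamma$ gives a good controller.* Each block of $\Theta^*$ is stable and has degree at most $n_i$. Forming $\Theta_u^*(\Theta_y^*)^{-1}$ needs no further states, so $K^*\in\mathscr K$.

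On cell $k$, the pair $(H,\Theta^*)$ is within $3\varepsilon_0$ of $(\hat H_k,\Theta_Q(Y_k))$. By Lemma 1, $H_{22}\Theta^*$ is invertible on the extended axis, where $\|S\|\le r+\vartheta/2$ and $\|T\|\le\gamma+\vartheta/2$.

Let $a(x)$ be a continuous argument of $\det(H_{22}\Theta^*)$ for $0\le x\le\infty$, and let $a_k$ be the value of the argument used in step 2. On cell $k$ we have $|a(x)-a_k-2\pi l_k|\le1/9$ for some integer $l_k$. Neighboring cells share a label, so $|a_k-a_{k+1}|\le2$. Hence all $l_k$ are equal.

The first and last labels agree, which gives $|a(\infty)-a(0)|\le2+2/9<\pi$. The determinant is real at both ends, so $a(\infty)=a(0)$. By conjugate symmetry and the argument principle, it has no zeros in $\mathbb C^+$. Thus $\Theta^*$ is a coprime factorization and $K^*$ is stabilizing.

2) *A good controller gives a slow lossless matrix.* Let $K$ be feasible in (1) with $\|T(K)\|_\infty\le\gamma$. Take normalized right coprime factors $\Theta_i$ of its blocks. They are inner and have the degrees of the $K_i$ [21, Ch. 13]. On the axis, $\|\Delta^{-1}\|=\|S\|\le r$. By the maximum principle,

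$$\|\Theta\|\le1,\qquad\|\Delta^{-1}\|\le r,\qquad\|S\|\le r,\qquad\|T\|\le\gamma\qquad\text{on }\overline{\mathbb C^+}.\tag{15}$$

Pass to the disk variable $\zeta=(1-s)/(1+s)$. By (ii) and the Poisson formula,

$$\|H(\sigma\zeta)-H(\zeta)\|\le2\varepsilon_0+O\big(rN(1-\sigma)\big)\le3\varepsilon_0\qquad(|\zeta|=1).$$

If $n_i\le pn_0$, put $\Psi_i(\zeta)=\Theta_i(\sigma\zeta)$. Otherwise let $\Psi_i$ be the Taylor polynomial of degree $n_0$ of this function, which differs from it by at most $\varepsilon_0$. In both cases $\Psi_i$ has McMillan degree at most $\bar n_i$, norm less than $2$, and no poles in $|\zeta|<1/\sigma$.

By spectral factorization and inner completion [21, Ch. 13], $\Psi_i/2$ is the upper left block of a real square inner matrix of size $m_i+2p_i$ with the same state matrix. Write this matrix as a lossless $U_i$ times a constant orthogonal matrix. Rounding the first $p_i$ columns of the latter gives a $Q$ in the net such that $U=\operatorname{diag}(U_i)$ satisfies

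$$\|\Theta_Q(U(\zeta))-\Theta(\sigma\zeta)\|\le3\varepsilon_0\qquad(|\zeta|=1).$$

Before scaling, $U$ has at most $p^2n_0$ zeros, and they satisfy $\operatorname{Re}\lambda\ge(1-\sigma)/2$ and $|\lambda|\le2/(1-\sigma)$. After scaling by $2^{2h/3}$, the matrix $U$ is therefore slow, by the choice of $h$.

3) *This matrix is part of a fit.* Since $U$ is slow, it stays within $\varepsilon$ of some net point $Y_k$ on cell $k$. There the pair $(\hat H_k,\Theta_Q(Y_k))$ is within $6\varepsilon_0$ of $(H(\sigma\zeta),\Theta(\sigma\zeta))$. So (15) and Lemma 1 give the norm conditions of step 2.

The function $\det\Delta$ is real on the real diameter and has no zeros in the disk. Hence $\det\Delta(\sigma\zeta)$ has a continuous argument $a(x)$ along the axis with $a(0)=a(\infty)\in\{0,\pi\}$. It varies by at most $2/9$ on a cell. As labels, take the integers nearest to $a$ at the ends of the cells. They pass the test of step 2. By Theorem 1, the level $\gamma$ succeeds.

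4) *Value and running time.* If (1) is feasible, then $\gamma_\infty\le r+r^3$, and some level lies in $(\gamma_\infty,\gamma_\infty+\vartheta/4]$. It succeeds by parts 2) and 3). The algorithm stops at this level or earlier, and part 1) gives the stated bounds.

The enumeration and the lists have size $e^{O^*(h)}$. The test on the argument has slack in both directions, so it may be evaluated with error $1/10$. Since $h=O(\log(Ndr/\vartheta))$ and $\log(1/\varepsilon)=O(\log(dr/\vartheta))$, Theorem 1 gives the running time. $\square$

**Remark 2.** If $\gamma^*$ is the first successful level, then $\gamma_\infty\ge\gamma^*-\vartheta/4$. The algorithm thus certifies a lower bound for all feasible controllers, in every connected component of the stabilizing set.

**Remark 3.** The grid in (ii) is not adaptive. A resonance of relative width $\xi$ requires $N$ of order at least $1/\xi$. For plants given in state space, the bound is therefore pseudo-polynomial, and we do not claim a polynomial bound in the bit length. Nor do we claim that the exponent can be made independent of $\vartheta$.

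## 7. Applications

The first application removes the need to guess the controller order.

**Corollary 1.** *Suppose* (i)–(iii) *hold and a rational $\gamma$ is given. Let $n$ be the least order of a stabilizing controller with $\|T\|_\infty\le\gamma$ and $\|S\|_\infty\le r$, assuming one exists. Within the time bound of Theorem 2, one finds a stabilizing controller of order at most $n$ with $\|T\|_\infty\le\gamma+\vartheta$ and $\|S\|_\infty\le r+\vartheta$.*

*Proof.* Run Algorithm 1 at the single level $\gamma$ for the orders $0,1,\dots,pn_0$, and stop at the first success. $\square$

For model reduction the sensitivity constraint is inactive.

**Corollary 2.** *Let $G$ be a stable $m\times p$ transfer matrix with $\|G\|_\infty\le1$ which satisfies* (i)–(iii) *with $r=4$. For every $n$ one finds, within the time bound of Theorem 2, a stable model of degree at most $n$ whose $H_\infty$-error is within $\vartheta$ of the best possible.*

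*Proof.* Take $H_{11}=G$, $H_{12}=[-I,0]$, $H_{21}=-I$ and $H_{22}=[0,I]$. Then stabilizing means stable, $T=G-K$, and $S=[K;I]$. Every model at least as good as $K=0$ has $\|K\|_\infty\le2$, and hence $\|S\|_\infty<4$. $\square$

**Example 1. Decentralized control.** With all $n_i=\infty$, Theorem 2 is an approximation scheme for decentralized $H_\infty$-control of free order, for fixed $m$, $p$ and $r$. Quadratic invariance is not required.

**Example 2. Multi-model design.** Place a fixed number of plants on the diagonal and require the controller blocks to be equal. Theorem 2 then covers simultaneous stabilization with a prescribed margin and worst-case performance, at any prescribed order.

## 8. Conclusion

For plants resolved by $N$ frequency samples, structured $H_\infty$-synthesis admits a polynomial-time approximation scheme once the number of loops and the bound $r$ are fixed. Structure and order are respected exactly, while performance and sensitivity are met up to the tolerance. The controller order does not affect the exponent. Two questions are not settled here: whether the same holds on adaptive grids, and whether the exponent can be reduced enough to certify the local solutions of [1] in practice.
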